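\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{A Short Proof of the Function Emulation Bound\\ for Doubly Intractable Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior distribution is doubly intractable when its likelihood contains a normalising function that cannot be evaluated. Park and Haran replace this function by a Gaussian process emulator fitted to importance sampling estimates. They bound the total variation error of the resulting Metropolis--Hastings chain by comparing three Markov chains through perturbation theory. We prove the bound under the same assumptions, with explicit constants, from two inequalities between densities and an induction. Only one chain appears, and no ergodicity, perturbation or stability theorem is used. We also examine the accompanying claim that the emulation term vanishes as design points are added. We show that this claim is false without further conditions, even for continuous models. We prove it for smooth models, allowing an estimated trend and a maximum likelihood nugget.
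\end{abstract}

\noindent{\it Keywords: Markov chain Monte Carlo; doubly intractable distributions; minorisation; importance sampling; Gaussian processes}

\section{Introduction}

Many models for networks, lattice data and point patterns specify a density only up to a factor that depends on the parameter. Let $h(x|\theta)$ be such an unnormalised density, where $\theta\in\Theta\subset\mathbb R^m$, and let $Z(\theta)=\int h(x|\theta)\,dx$. Given data $x$ and a prior density $p$ on $\Theta$, the posterior density is
\[
\pi(\theta)\propto p(\theta)\,\frac{h(x|\theta)}{Z(\theta)}.
\]
\citet{PH} estimate $Z$ from $N$ importance samples at $d$ parameter values, called particles. They fit a Gaussian process to the log estimates and run a Metropolis--Hastings kernel $\widehat P_{GP}$ with the fitted function in place of $Z$. Their main result, Theorem~1, states that
\begin{equation}\label{PHbound}
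\|\pi-\delta_{\theta_0}\widehat P_{GP}^{\,n}\|_{TV}\le M\rho^n+\epsilon(N)+\epsilon(d)
\end{equation}
almost surely, with $M<\infty$ and $0<\rho<1$. The last two terms are the errors of the two approximation stages.

In this manuscript we give a direct proof of \eqref{PHbound}. Once the emulator has been fitted, the algorithm is an exact Metropolis--Hastings sampler for another density. Every step converts a fixed fraction of the remaining mass into that density, which in turn dominates a multiple of the importance sampling posterior. Multiplying these two lower bounds gives \eqref{PHbound} with $M=1$.

After their theorem, Park and Haran state that both error terms tend to zero. We prove this for $\epsilon(N)$ under their assumptions. For $\epsilon(d)$ those assumptions are not sufficient, as we show by counterexample. We prove that limit under explicit conditions on the smoothness of the model and on the fit.

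Section 2 reviews earlier arguments. Section 3 describes the algorithms and states the results. Section 4 gives an application and the counterexample, and Section 5 is a discussion. The proofs are in the appendix; Appendix A alone is the complete proof of \eqref{PHbound}.

\section{Existing Methods}

\subsection{Perturbation and Stability Bounds}

\citet{PH} work with the exact kernel, a kernel based on importance sampling, and $\widehat P_{GP}$. They prove that the first two are uniformly ergodic using \citet{MT}, and they bound two differences of acceptance ratios. They then apply Corollary 2.3 of \citet{AFEB} twice. That corollary rests on the perturbation theorem of \citet{Mit}.

Another approach compares posteriors instead of kernels. \citet{ST} do so for Gaussian process emulators, and \citet{HRS} for approximate normalising functions. \citet{HR} separate the error of an adaptive sampler into a Monte Carlo term and a bias between invariant laws. We know of no second proof of \eqref{PHbound} in print, but one can be assembled from a uniform ergodicity theorem and the stability theorem of \citet{HRS}.

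We take the idea of comparing posteriors from this work, but use neither theorem. Our induction is Doeblin's classical argument. Minorising a kernel by its own target is familiar from the independence sampler \citep{Tie,MeT}. Controlling total variation by a one-sided bound is the idea behind separation distance \citep{AD}.

\subsection{Convergence of Function Emulators}

\citet{Tec} and \citet{WBG} obtain convergence rates for Gaussian process emulators from Sobolev sampling inequalities, with hyperparameters in a compact set. We need only convergence. For this the standard minimum-norm property of kriging and a nearest-particle argument suffice; see \citet{VB} for the latter with known mean and covariance.

\citet{PH} infer uniform convergence from the fact that the emulator and its target are continuous and agree at the particles. However, the emulator's modulus of continuity changes with $d$. \citet{VB} identify a related gap in earlier work on kriging. Our counterexample adapts the known instability of cubic spline interpolation on uneven meshes \citep{Nord,deB}.

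\section{An Error Bound Using a Single Markov Chain}

\subsection{Outline}

The proof of \eqref{PHbound} has three steps.

\medskip
\noindent{\it Step 1.} The importance sampling posterior is bounded and converges to $\pi$.

\noindent{\it Step 2.} Emulation changes this density by a factor of at most $e^{\epsilon(d)}$.

\noindent{\it Step 3.} The law of the chain dominates a growing multiple of the emulated posterior.

\subsection{The Emulation Algorithms}

Fix $\widetilde\theta\in\Theta$, draw $x_1,x_2,\dots$ independently from $h(\cdot|\widetilde\theta)/Z(\widetilde\theta)$, and set
\[
\widehat Z_{IS}(\theta)=\frac1N\sum_{l=1}^N\frac{h(x_l|\theta)}{h(x_l|\widetilde\theta)},
\qquad
\widehat L_{IS}(\theta)=\frac{h(x|\theta)}{\widehat Z_{IS}(\theta)}.
\]
The strong law of large numbers gives, for each $\theta$,
\begin{equation}\label{lln}
\widehat Z_{IS}(\theta)\to Z(\theta)/Z(\widetilde\theta)\quad\text{almost surely.}
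\end{equation}
Park and Haran generate the draws by Markov chains and appeal to the ergodic theorem for \eqref{lln}. We use no property of the draws other than \eqref{lln}.

Let $\theta^{(1)},\dots,\theta^{(d)}\in\Theta$ be distinct particles, forming the rows of a matrix $\psi$ of rank $m$. The Gaussian process has a linear trend, partial sill $\sigma^2>0$, nugget $\tau^2\ge0$ and Mat\'ern correlation
\[
R(\theta,\theta')=(1+t)e^{-t},\qquad t=\sqrt3\,|\theta-\theta'|/\phi .
\]
Write $\eta=\tau^2/\sigma^2$, and let $\mathbf R$ be the correlation matrix of the particles. For a function $f$ with values $y\in\mathbb R^d$ at the particles, the best linear unbiased predictor is
\begin{equation}\label{blup}
\widehat f(\theta)=\theta^\top\beta+\sum_{i=1}^d a_iR(\theta,\theta^{(i)}),
\qquad (\mathbf R+\eta I)a=y-\psi\beta,\qquad \psi^\top a=0 .
\end{equation}
The last equation says that $\beta$ is the generalised least squares estimate.

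The normalising function algorithm takes $f=\log\widehat Z_{IS}$, $\widehat Z_{GP}=\exp\widehat f$ and $\widehat L_{GP}=h(x|\cdot)/\widehat Z_{GP}$. The likelihood algorithm takes $f=\log\widehat L_{IS}$ and $\widehat L_{GP}=\exp\widehat f$. In both cases we define probability densities
\[
\widehat\pi_{IS}\propto p\,\widehat L_{IS},\qquad \widehat\pi_{GP}\propto p\,\widehat L_{GP}.
\]
Then $\widehat P_{GP}$ is the Metropolis--Hastings kernel with target $\widehat\pi_{GP}$ and proposal density $q$. Proposals outside $\Theta$ are rejected.

\subsection{Theoretical Results}

All functions are jointly measurable, and a density and its distribution share a symbol. We use $\|\mu-\nu\|_{TV}=\sup_A\{\mu(A)-\nu(A)\}$. The following are the four assumptions of \citet{PH}, each holding for all values of the arguments.

\begin{assumption} $1/c_p\le p(\theta)\le c_p$ for some $c_p>1$. \end{assumption}
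\begin{assumption} $1/c_q\le q(\theta'|\theta)\le c_q$ for some $c_q>1$. \end{assumption}
\begin{assumption} $k\le h(x|\theta)\le K$ for some $0<k\le K<\infty$. \end{assumption}
\begin{assumption} The parameter space $\Theta$ is a compact set. \end{assumption}

\begin{theorem}\label{main}
Under Assumptions 1--4, consider the normalising function algorithm with any particles and hyperparameters. Put
\[
\rho=1-\frac{k^2}{e\,c_pc_qK^2},\qquad
\epsilon(N)=\|\pi-\widehat\pi_{IS}\|_{TV},\qquad
\epsilon(d)=2\sup_\Theta|\widehat f-f| .
\]
Then for every realisation of the draws, every $\theta_0\in\Theta$ and every $n\ge0$,
\[
\|\pi-\delta_{\theta_0}\widehat P_{GP}^{\,n}\|_{TV}\le\rho^n+\epsilon(N)+\epsilon(d).
\]
Moreover, $\epsilon(N)\to0$ almost surely as $N\to\infty$.
\end{theorem}

The rate $\rho$ depends on neither $N$ nor $d$. Park and Haran measure the emulation error by $\sup_\Theta|\widehat Z_{GP}-\widehat Z_{IS}|$. Since $k/K\le\widehat Z_{IS}\le K/k$, their error tends to zero exactly when our $\epsilon(d)$ does. The following conditions guarantee this.

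\begin{assumption}
On a fixed open set containing $\Theta$, each $\log h(x|\cdot)$ has continuous partial derivatives of orders $0,\dots,\lceil (m+3)/2\rceil$, bounded uniformly in $x$ and $\theta$.
\end{assumption}

\begin{assumption}
The covering radius $r(d)=\sup_{\theta\in\Theta}\min_i|\theta-\theta^{(i)}|$ tends to zero. The range $\phi$ stays in an interval $[\phi_0,\phi_1]\subset(0,\infty)$. Either $\tau^2=0$, or $(\beta,\sigma^2,\tau^2)$ maximises the Gaussian likelihood of $y$ at the chosen $\phi$.
\end{assumption}

Park and Haran motivate their covariance by smoothness of the log normalising function, and Assumption 5 is a precise condition of this kind. Their proof uses a shrinking covering radius and exact interpolation, while their algorithm uses maximum likelihood. Assumption 6 allows both fits and adds bounds on $\phi$.

\begin{proposition}\label{gp}
Under Assumptions 1--6, $\epsilon(d)\to0$ as $d\to\infty$, uniformly in $N$ and in the draws. If $\tau^2=0$, then $\epsilon(d)=O(r(d))$.
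\end{proposition}

The same arguments give Corollary 1 of \citet{PH}.

\begin{corollary}\label{lik}
Theorem~\ref{main} and Proposition~\ref{gp} also hold for the likelihood algorithm.
\end{corollary}

\section{Examples}

\subsection{Exponential Random Graph Models}

Let $h(x|\theta)=\exp\{\theta^\top S(x)\}$, where $x$ ranges over the graphs on a fixed finite vertex set. Take a uniform prior on a closed rectangle and a fixed nondegenerate normal random walk proposal. Assumptions 1--5 hold, because $S$ is bounded and $q$ is positive and continuous. Under Assumption 6, the error therefore tends to zero almost surely as $n,N,d\to\infty$, at any relative speeds.

\subsection{A Continuous Model for Which Emulation Fails}

Take $\Theta=[0,1]$, $p=q=1$, $\widetilde\theta=0$ and a finite sample space, and let $h$ not depend on $x$. Then importance sampling is exact and $\pi$ is uniform.

Assumptions 1--4 allow $h=1$ on a countable set containing $0$ and all the particles, with $h=e^\theta$ elsewhere. In that case $\widehat Z_{GP}=1$ whatever the hyperparameters, so $\widehat\pi_{GP}\propto e^\theta$ almost everywhere for all $N$ and $d$. Requiring continuity, as the original proof does, is still not enough.

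\begin{proposition}\label{counter}
In this setting let $h(x|\theta)=\exp(-\sqrt\theta)$, $\phi=\sqrt3$ and $\tau^2=0$. There are particles with $r(d)\to0$ for which the normalising function algorithm satisfies
\[
\lim_{n\to\infty}\|\pi-\delta_{\theta_0}\widehat P_{GP}^{\,n}\|_{TV}\ge\tfrac12
\qquad\text{for all $N$, all $d\ge3$ and all $\theta_0$.}
\]
\end{proposition}

In these examples no definition of the error terms can make \eqref{PHbound} hold with both terms tending to zero.

\section{Discussion}

Perturbation theory is needed when an approximate chain has no accessible invariant law, as happens when $Z$ is estimated afresh at each iteration. A precomputed emulator gives an explicit invariant law, and the error bound reduces to a comparison of densities.

Convergence of the emulator is a separate question in approximation theory. Section 4.2 shows that some additional condition is necessary, although we do not claim that Assumptions 5 and 6 are the weakest possible. The point process model of \citet{PH} has a density that is not bounded away from zero. It therefore lies outside Assumption 3, for their theorem as well as ours.

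\appendix

\section{Proof of Theorem 1}

\subsection{The Importance Sampling Stage}

By \eqref{lln} and Fubini's theorem, almost surely $p\widehat L_{IS}$ converges almost everywhere to a positive multiple of $\pi$. It is dominated by $pK^2/k$, so it converges in $L^1$. Normalising gives $\epsilon(N)\to0$.

Between any two parameter values, $h(x|\cdot)$ changes by a factor of at most $K/k$. So does $\widehat Z_{IS}$, term by term. Hence
\[
\widehat\pi_{IS}=\frac{p\,\widehat L_{IS}}{\int p\,\widehat L_{IS}}\le c_p\frac{K^2}{k^2}.
\]

\subsection{The Emulation Stage}

Replacing $\widehat L_{IS}$ by $\widehat L_{GP}$ changes the numerator and the denominator above by a factor of at most $e^{\epsilon(d)/2}$ each. Therefore
\begin{equation}\label{sandwich}
e^{-\epsilon(d)}\,\widehat\pi_{IS}\le\widehat\pi_{GP}\le e^{\epsilon(d)}c_p\frac{K^2}{k^2}.
\end{equation}

\subsection{The Markov Chain}

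By \eqref{sandwich}, an accepted move from $\theta$ to $\theta'$ has density
\begin{equation}\label{minor}
\widehat\pi_{GP}(\theta')\,
\min\left\{\frac{q(\theta'|\theta)}{\widehat\pi_{GP}(\theta')},\frac{q(\theta|\theta')}{\widehat\pi_{GP}(\theta)}\right\}
\ge\gamma\,\widehat\pi_{GP}(\theta'),
\qquad \gamma=\frac{e^{-\epsilon(d)}k^2}{c_pc_qK^2}.
\end{equation}
The minimum is symmetric in $\theta$ and $\theta'$, so detailed balance holds and $\widehat\pi_{GP}$ is invariant.

Let $\mu_n=\delta_{\theta_0}\widehat P_{GP}^{\,n}$, and suppose that $\mu_n\ge b\,\widehat\pi_{GP}$. The next step preserves the part $b\,\widehat\pi_{GP}$. The remainder has mass $1-b$, so by \eqref{minor} it contributes at least $\gamma(1-b)\widehat\pi_{GP}$. Induction from $b=0$ gives
\begin{equation}\label{doeblin}
\mu_n\ge\{1-(1-\gamma)^n\}\,\widehat\pi_{GP}.
\end{equation}
The claimed bound is trivial if $\epsilon(d)\ge1$. Otherwise $1-\gamma\le\rho$, and for every measurable $A$, \eqref{sandwich} and \eqref{doeblin} give
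\[
\mu_n(A)\ge(1-\rho^n)e^{-\epsilon(d)}\widehat\pi_{IS}(A)
\ge\widehat\pi_{IS}(A)-\rho^n-\epsilon(d)
\ge\pi(A)-\epsilon(N)-\rho^n-\epsilon(d).
\]
Taking the supremum of $\pi(A)-\mu_n(A)$ over $A$ completes the proof. \hfill$\square$

\section{Proof of Proposition 1}

Let $H$ be the reproducing kernel Hilbert space of $R$ on $\mathbb R^m$. We use its standard description \citep[Theorem 10.12]{Wen}: it consists of the continuous $g\in L^2(\mathbb R^m)$ with
\[
\|g\|^2=c_m\phi^{-m}\int|\mathcal Fg(\omega)|^2\,(1+\phi^2|\omega|^2/3)^{(m+3)/2}\,d\omega<\infty,
\]
where $\mathcal F$ is the Fourier transform and $c_m$ depends only on $m$.

By Assumption 5, $\widehat Z_{IS}$ is an average of functions with a common positive lower bound and common bounds on their derivatives. Hence $f$ has uniformly bounded derivatives of orders $0,\dots,\lceil(m+3)/2\rceil$. Multiply $f$ by a fixed smooth cutoff that equals one on $\Theta$ and has compact support in the open set of Assumption 5. Then $\|f\|\le B$, with $B$ independent of $N$, the draws and $\phi\in[\phi_0,\phi_1]$.

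Put $\ell=\sqrt3/\phi_0$. Since $2-2(1+t)e^{-t}\le t^2$,
\begin{equation}\label{lip}
\|R(\cdot,\theta)\|=1,\qquad\|R(\cdot,\theta)-R(\cdot,\theta')\|\le\ell\,|\theta-\theta'| .
\end{equation}
Thus each $g\in H$ is bounded by $\|g\|$ and has Lipschitz constant at most $\ell\|g\|$.

\subsection{Error Between the Particles}

Let $u=\sum_ia_iR(\cdot,\theta^{(i)})$. By \eqref{blup} and the reproducing property,
\begin{equation}\label{energy}
Q(\eta):=a^\top(\mathbf R+\eta I)a=\|u\|^2+\eta|a|^2=a^\top y=\langle u,f\rangle\le B\|u\| .
\end{equation}
Therefore $\|u\|\le B$ and $Q(\eta)\le B^2$.

The error is $\widehat f-f=\theta^\top\beta+(u-f)$, where $\|u-f\|\le2B$. Let $E=\sup_\Theta|\widehat f-f|$. The set $\Theta$ has positive volume and so spans $\mathbb R^m$. Hence, for a constant $\kappa$ depending only on $\Theta$,
\[
|\beta|\le\kappa\sup_\Theta|\theta^\top\beta|\le\kappa(E+2B).
\]
By \eqref{blup}, the error at the $i$th particle is $-\eta a_i$. Comparing each point with its nearest particle gives
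\[
E\le\eta|a|+r(d)\{\kappa(E+2B)+2B\ell\}.
\]
Once $\kappa r(d)\le1/2$, it follows that
\[
\epsilon(d)=2E\le4\eta|a|+8B(\kappa+\ell)\,r(d).
\]
This proves the proposition when $\tau^2=0$.

\subsection{Error at the Particles}

It remains to show that $\eta|a|\to0$ under maximum likelihood. We may assume that $a\ne0$. Then $y$ is outside the column space of $\psi$, so $Q$ is positive for every nugget. Maximising the likelihood over $\beta$ and $\sigma^2$ shows that the fitted $\eta$ minimises $Q(\eta)\det(\mathbf R+\eta I)^{1/d}$. Comparison with $\eta=0$ and \eqref{energy} give
\[
\eta^2|a|^2\le\eta\,Q(\eta)\le Q(\eta)\det(\mathbf R+\eta I)^{1/d}
\le Q(0)(\det\mathbf R)^{1/d}\le B^2(\det\mathbf R)^{1/d}.
\]
The Gram determinant $\det\mathbf R$ is the product of the squared distances from each $R(\cdot,\theta^{(i)})$ to the span of its predecessors. Fix $0<s<1/\ell$. By \eqref{lip}, every factor is at most $1$, and it is at most $(\ell s)^2$ if the particle lies within $s$ of an earlier one. The other particles are more than $s$ apart, so by compactness their number is bounded by some $n_s$ depending only on $\Theta$ and $s$. Hence
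\[
(\det\mathbf R)^{1/d}\le(\ell s)^{2(1-n_s/d)}.
\]
Let $d\to\infty$ and then $s\to0$. \hfill$\square$

\section{Proof of Corollary 1}

Appendix A uses the emulator only through the inequality $|\log\widehat L_{GP}-\log\widehat L_{IS}|\le\epsilon(d)/2$, which holds for both algorithms. Appendix B uses $f$ only through uniform bounds on its derivatives. These also hold for $f=\log h(x|\cdot)-\log\widehat Z_{IS}$. \hfill$\square$

\section{Proof of Proposition 2}

Here $f(\theta)=-\sqrt\theta$ for every $N$, and $\widehat\pi_{GP}\propto\exp(f-\widehat f)$. Fix $J=d-2$. Take as particles the grid $0,1/J,\dots,1$ and one more point $s\in(0,1/J)$, so that $r(d)\le1/J$. By \eqref{doeblin} the chain converges to $\widehat\pi_{GP}$ in total variation. It therefore suffices to show that $\|\pi-\widehat\pi_{GP}\|_{TV}\to1$ along some sequence $s\to0$.

Choose $F_0,F_1\in C_c^\infty(\mathbb R)$ with $(F_0,F_1)=(-\theta,0)$ near zero and $(F_0,F_1)=(0,f)$ at the other grid points. For small $s$, the functions $\sqrt s\,f$ and $F_0+\sqrt s\,F_1$ agree at all the particles. Thus $g_s=\sqrt s\,\widehat f$ is the predictor of a function whose norm in $H$ stays bounded as $s\to0$. Write $g_s=\beta\theta+u$. Then \eqref{energy} bounds $\|u\|$, and interpolation at $1$ bounds $\beta$.

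Since $m=1$, the space $H$ is the Sobolev space $H^2(\mathbb R)$, whose bounded sets are precompact in $C^1[0,1]$. Hence $g_s\to g$ in $C^1[0,1]$ along a sequence $s\to0$. The limit vanishes on the grid. Also $g'(0)=-1$, because $g_s(s)-g_s(0)=-s$. Thus $\min g<0$.

Between consecutive particles, $g_s$ lies in the finite-dimensional span of $\theta$, $e^{\pm\theta}$ and $\theta e^{\pm\theta}$. So does $g$ on each grid cell. Being analytic on each closed cell and zero at its ends, $g$ attains its negative minimum at only finitely many points. Since $g_s\to g$ uniformly and $f$ is bounded, the density $\widehat\pi_{GP}\propto\exp(f-g_s/\sqrt s)$ gives mass tending to one to every neighbourhood of this finite set. Such neighbourhoods have arbitrarily small mass under $\pi$. \hfill$\square$

\end{document}
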